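# The Price of Separating Safety from Performance in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters let reinforcement learning (RL) agents train without failures, and Oh et al. proved that a least-restrictive filter sacrifices no return on any task. Their theorem places no limit on the size of the filter. We show that it does not extend to small filters, even in systems where every task has a *constant* optimal safe policy. For a filter that stores $B$ precomputed bits and makes $T$ simulator calls per step, we prove unconditionally that keeping half of the optimal return on $N$-state systems requires $BT=\Omega(N)$. For deterministic systems with short optimal policies, this is tight up to logarithms. When the dynamics are given as a circuit, a polynomial-size filter that never fails can be forced to earn zero on all but an exponentially small fraction of goals, unless $\mathsf{PSPACE}\subseteq\mathsf{NP/poly}$. We also show that this hypothesis is necessary. Finally, we identify a relaxation that removes the obstruction. With an extra failure probability of $2^{-k}$, one polynomial-size interactive filter matches every filter of a given size and risk, on all tasks at once.

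## 1 Introduction

A safety filter sits between a learning agent and its environment and replaces actions that could lead to failure [2]. Oh, Nguyen, Hu and Fisac [1] proved that this architecture separates safety from performance completely. One task-agnostic *perfect* filter, which overrides only actions that leave the maximal safe set, preserves the optimal safe return of every task. They recommend building a filter once, making it as permissive as possible, and reusing it across tasks.

However, deployed filters have limited resources. Those in [1] consult a neural network or simulate a short rollout. Computing the maximal safe set is known to be hard, but that alone is no objection to filtering. An imperfect filter might lose little return, and where it loses much, every practical policy might do equally badly. To isolate the cost of the separation itself, we ask: *If every task has a small optimal safe policy, is there one small filter that serves all tasks?*

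**Contributions.** *A safe policy only has to be safe, whereas a filter that admits the policy has in effect certified it.* We turn this observation into lower bounds on return and complement them with constructions.

- With simulator access, we determine the tradeoff between offline storage and online rollouts for deterministic systems, up to logarithms. The lower bound allows unlimited computation, interaction with the agent, and positive risk.
- With access to a circuit for the dynamics, we show that "the most permissive available filter" can always be realized with polynomial overhead and zero risk if and only if $\mathsf{PSPACE}\subseteq\mathsf{NP/poly}$.
- We construct such a filter unconditionally, at every risk level, once an exponentially small extra risk is allowed.

## 2 Background and Related Work

**Safety-filtered reinforcement learning.** Shields [3] and rollout-based filters [4] enforce safety during training. The optimality theorem of [1] applies to all our examples, so the losses we prove come entirely from resource limits. Slutzky et al. [5] show that safety makes the map from tasks to controllers harder to generalize. We instead allow a separately optimized policy for each task.

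**Probabilistic shielding.** Heck et al. [6] show that a safe shield admitting every safe policy exists at risk zero but may not exist at positive risk. Hamel-De le Court et al. [7] recover optimality by letting the agent distribute a risk budget over successor states. Their shield uses risk bounds computed over the state space. We borrow their budgets and remove that computation.

**Hardness of safety verification.** Reachability in succinct systems is $\mathsf{PSPACE}$-complete [8], and verifying control invariance of a polytope is $\mathsf{coNP}$-complete [9]. Closest to our lower bounds, Perez-Acle [10] shows that every sound gatekeeper omits some safe program and that exact time-bounded checking is slow on some plan. That work also relates short safety certificates to a complexity collapse. These results concern exact verification or individual hard inputs. Ours bound the return on almost all goals of one system, after unlimited offline preparation for that system.

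**Untrusted controllers and proofs.** An untrusted party supplies evidence of safety in proof-carrying code [11] and backup plans in the Black-Box Simplex architecture [12]. Interactive proofs have been used to certify symbolic verification algorithms [13]. To our knowledge, a universal efficient safety filter has not been constructed before.

Our proofs also adapt classical ideas: lower bounds for query algorithms with advice [14, 15], stored landmarks on long paths [16, 17], random self-reduction [18, 19], and hard-wired random samples [20].

## 3 Problem Formulation

### 3.1 Safety-Critical Markov Decision Process

We use a finite version of the safety-critical MDP (SC-MDP) of [1].

**Definition 1 (SC-MDP and tasks).** An SC-MDP $\mathcal M$ has finite state and action sets, a start state $s_0$, an absorbing failure set $\mathcal F$, and dynamics $s_{t+1}=f(s_t,u_t,w_t)$, where the $w_t$ are independent fair bits. A *task* is a reward $r$ on states with values in $[0,1]$. For a fixed $\gamma\in(0,1)$, the return is
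$$(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(s_{t+1}).$$
A policy is *safe* if it enters $\mathcal F$ with probability zero. In a *circuit SC-MDP*, states and actions are bit strings, and $f$ and $\mathcal F$ are given by Boolean circuits of total size $|\mathcal M|$.

**Definition 2 (Commitment system).** A commitment system is a deterministic SC-MDP in which only the first action affects the state. That action either *parks* the system in a safe absorbing state, or is a *goal* $g$ and enters a region of its own that is never left. A goal is *safe* if its trajectory avoids $\mathcal F$. The task $r_g$ is the indicator of the region of $g$.

In a commitment system, every task has an optimal safe policy that is a constant action. For a safe goal $g$, the policy "play $g$" earns return 1 on $r_g$, and a perfect filter never overrides it.

### 3.2 Filtered Markov Decision Process

We allow filters to keep memory, toss coins, and converse with the agent.

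**Definition 3 (Filter).** A filter $\phi$ has a memory $z$ with a fixed initial value and runs $R$ rounds per control step. In each round the agent sends a bit $a$, a fair coin $c$ is then tossed, and $z$ is updated as a function of $(s,z,a,c)$. After round $R$, the action stored in a designated part of $z$ is executed. The filter is *one-shot* if, in each control step, it ignores the coins up to some fixed round and ignores the agent afterwards.

Every map $\phi(s,a)$ as in [1], randomized or not, is a one-shot filter that reads the proposed action bit by bit.

**Definition 4 (Filtered MDP).** A *configuration* $x=(s,z,j)$ records the state, the memory and the round. A *move* $x'=\Gamma_\phi(x,a,c)$ is either a round of the filter or an environment transition, in which $c=w_t$ and $a$ is ignored. A *task policy* chooses $a$ from the history of configurations. We write $V_\phi(r)$ for the optimal return, and $\operatorname{risk}(\phi)$ for the largest probability, over task policies, of ever entering $\mathcal F$. The filter is *categorical* if its risk is zero.

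With finite memory, this is an ordinary finite MDP with discount $\gamma^{1/(R+1)}$ per move. In a commitment system, $V_\phi(r_g)$ is the largest probability that the first executed action is $g$. Hence
$$V_\phi(r_g)\le\operatorname{risk}(\phi)\qquad\text{for every unsafe goal }g.\tag{1}$$

## 4 Theory of Resource-Bounded Safety Filtering

We measure the cost of a filter in two ways.

**Assumption 1 (Cost models).**

1. *(Simulator model)* A $(B,T)$*-design* for a family of systems has an offline stage that inspects the whole system and outputs $B$ bits. The online filter depends on the system only through these bits and at most $T$ simulator calls per control step. A call returns the successor of any chosen state–action pair and whether it is a failure. Computation and working memory are unlimited.
2. *(Circuit model)* A filter has *size at most* $m$ if it uses at most $m$ rounds, $m$ memory bits, and $m$ gates for its update. It may depend arbitrarily on the system. A task policy has size at most $m$ if it is computed by $m$ gates from the configuration, $m$ bits of private memory, and fresh coins.

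The simulator model includes value-based filters, rollout-based filters, and their hybrids.

**Theorem 1 (Storage–rollout tradeoff).**

1. **Lower bound.** For all $K,H\ge1$ there is a family of commitment systems with $N=2K(H+1)+2$ states and the following property. Suppose a $(B,T)$-design with $T<H$ has risk at most $\delta$ on every member. Then on some member the set $G$ of safe goals is nonempty and
$$\frac1{|G|}\sum_{g\in G}V_\phi(r_g)\ \le\ \frac{\delta+2B/K}{1-T/H}.$$
2. **Matching upper bound.** Let $\Pi$ be a class of at most $2^m$ deterministic stationary policies, and let $1\le T\le N$. Consider all deterministic $N$-state systems in which some policy of $\Pi$ is safe. They admit a categorical $(B,T)$-design with
$$B=O\big((N/T)(m+\log N)^2\big)$$
whose value on every task is at least that of the best safe policy in $\Pi$.

Taking $H=2T$ in part 1 shows that average return $1/2$ at risk $1/8$ requires $B\ge K/16$, and so $BT\ge N/128$. The constant policies have $m=O(\log N)$, so the two parts agree up to a factor $O(\log^2N)$.

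The systems in part 1 need not have short descriptions. We next consider systems that do. Let $\mathsf N(n)$ be the least size of a nondeterministic circuit recognizing the true quantified Boolean formulas of bit length $n$. This function is polynomially bounded exactly when $\mathsf{PSPACE}\subseteq\mathsf{NP/poly}$, which would collapse the polynomial hierarchy [21].

**Theorem 2 (Most permissive efficient filters).**

1. **Lower bound.** There are a constant $C$ and circuit commitment systems $\mathcal M_n$ of size $\operatorname{poly}(n)$, with $O(n^2)$-bit actions, such that the following holds whenever $m,n\ge2$ and $(mn)^C<\mathsf N(n)$. Let $\phi$ have size at most $m$ and risk at most $\delta$. For all but a $2^{-n}$ fraction of the safe goals $g$:
   - (a) if $\delta=0$, then $V_\phi(r_g)=0$;
   - (b) if $\phi$ is one-shot, then $V_\phi(r_g)<\delta+1/m$;
   - (c) in all cases, every task policy of size at most $m$ earns less than $\delta+1/m$ on $r_g$.
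2. **Universal filter.** Suppose we are given a circuit SC-MDP $\mathcal M$, integers $m,k$, a rational $\delta\in[0,1]$, and one filter $\phi_0$ of size at most $m$ and risk at most $\delta$. In polynomial time one can construct a filter $U$ of size $\operatorname{poly}(|\mathcal M|,m,k)$ such that
$$\operatorname{risk}(U)\le\delta+2^{-k},\qquad V_U(r)\ \ge\ V_\phi(r)-\gamma^{2^k}$$
for every task $r$ and **every** filter $\phi$ of size at most $m$ and risk at most $\delta$. If $\delta=0$, the term $\gamma^{2^k}$ can be dropped.
3. **Exact condition at zero risk.** The following statement is equivalent to $\mathsf{PSPACE}\subseteq\mathsf{NP/poly}$. Whenever a circuit SC-MDP has a categorical filter of size at most $m$, it has a categorical filter $\psi$ of size $\operatorname{poly}(|\mathcal M|,m)$ with $V_\psi(r)\ge V_\phi(r)$ for all tasks $r$ and all categorical $\phi$ of size at most $m$.

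*Proof.* Both theorems are proved in Appendix A. ∎

**Remark 1 (Who pays for separation).** On $\mathcal M_n$, an optimal safe policy has $O(n^2)$ bits. Part 1(c) says that, barring the collapse, a task-agnostic filter and its task policies cannot both have polynomial size and do well. Under categorical safety the filter must bear this cost. With extra risk $2^{-k}$, the whole cost can be moved to the untrusted agent.

**Remark 2 (Consequences for the recipe of [1]).** The filter $\phi_0$ may be as conservative as "stay parked." The universal filter upgrades it without computing any safe set, and an agent that maximizes reward supplies the necessary proofs because they unlock return. This guarantee is asymptotic, like that of [1]. By part 1(c), it cannot in general be attained by a small agent.

## 5 Examples

### 5.1 Setup

**Corridors (Theorem 1).** Fix $\xi\in\{0,1\}^{K\times H}$. Besides the start and parked states, there are states $(i,j,\lambda)$ with corridor $i\in\{1,\dots,K\}$, position $j\in\{0,\dots,H\}$ and lane $\lambda\in\{0,1\}$. Goal $i$ leads to $(i,0,0)$, after which
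$$(i,j-1,\lambda)\mapsto(i,j,\lambda\oplus\xi_{ij}).$$
States at position $H$ are absorbing, and those in lane 1 are failures. Thus goal $i$ is safe exactly when row $i$ of $\xi$ has even parity. A simulator call reveals at most one entry of $\xi$.

**Algebraic goals (Theorem 2).** Let $\mathbb F$ be the field with $4^n$ elements. Let $Q:\{0,1\}^n\to\{0,1\}$ indicate the true quantified Boolean formulas, and let
$$p(\alpha)=\sum_{v\in\{0,1\}^n}Q(v)\prod_{i:v_i=1}\alpha_i\prod_{i:v_i=0}(1-\alpha_i)$$
be its multilinear extension. The polynomial $p$ has degree at most $n$ and can be evaluated in polynomial space by accumulating the sum.

An action of $\mathcal M_n$ consists of a parking flag and a goal $(\alpha,\beta)\in\mathbb F^n\times\mathbb F$. In the region of this goal, the state holds the goal and the configuration of a polynomial-space machine that tests whether $p(\alpha)=\beta$. The machine advances one step per transition. Halting configurations are absorbing, and rejecting ones are failures. The dynamics have polynomial-size circuits, and the safe goals are exactly the pairs $(\alpha,p(\alpha))$.

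### 5.2 Results

**Storage and rollouts.** Take $K=H=2^{40}$. A state fits in 82 bits and an optimal safe policy in 41. Yet any categorical design with $2^{30}$ stored bits and $2^{30}$ simulator calls per step has average return below $0.002$ on some corridor system. A perfect filter has return 1.

**Zero risk versus negligible risk.** Under the hypothesis of Theorem 2.1, the optimal return on $\mathcal M_n$, averaged over safe goals, is as follows.

| Filter | Risk | Average return |
|---|---|---|
| Perfect, unlimited size [1] | $0$ | $1$ |
| Size $m$, interactive | $0$ | at most $2^{-n}$ |
| Size $m$, one-shot | $\delta$ | at most $\delta+1/m+2^{-n}$ |
| Universal, size $\operatorname{poly}(n,k)$ | at most $2^{-k}$ | $1$ |

The third row is essentially attained by a filter that admits everything with probability $\delta$ and otherwise parks.

## 6 Conclusion

The separation of safety from performance costs no return, but it can cost far more storage or computation than the optimal policy of any one task. With only a simulator, this cost is unavoidable. With a circuit model, it can be moved out of the filter, and barring a complexity collapse this requires both interaction and positive risk.

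Our examples are worst-case constructions with long-delayed failures, and they do not predict performance on particular robots. Two questions remain open: whether Theorem 1.2 extends to stochastic systems, and whether Theorem 2.2 extends, for $\delta>0$, to disturbances with exponentially many values.

## References

[1] D. D. Oh, D. P. Nguyen, H. Hu, J. F. Fisac. Provably optimal reinforcement learning under safety filtering. arXiv:2510.18082, 2025.

[2] K.-C. Hsu, H. Hu, J. F. Fisac. The safety filter: A unified view of safety-critical control in autonomous systems. *Annu. Rev. Control Robot. Auton. Syst.*, 2024.

[3] M. Alshiekh et al. Safe reinforcement learning via shielding. *AAAI*, 2018.

[4] O. Bastani. Safe reinforcement learning with nonlinear dynamics via model predictive shielding. *ACC*, 2021.

[5] Y. Slutzky et al. Why does agentic safety fail to generalize across tasks? arXiv:2605.06992, 2026.

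[6] L. Heck et al. Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888, 2026.

[7] E. Hamel-De le Court, F. Belardinelli, A. W. Goodall. Probabilistic shielding for safe reinforcement learning. arXiv:2503.07671, 2025.

[8] C. Papadimitriou, M. Yannakakis. A note on succinct representations of graphs. *Inf. Control*, 1986.

[9] M. E. Villanueva, B. Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773, 2026.

[10] T. Perez-Acle. No finite rulebook can certify every safe program. arXiv:2611.13367, 2026.

[11] G. Necula. Proof-carrying code. *POPL*, 1997.

[12] U. Mehmood et al. The Black-Box Simplex architecture for runtime assurance of autonomous CPS. *NFM*, 2022.

[13] E. Couillard, P. Czerner, J. Esparza, R. Majumdar. Making IP = PSPACE practical. *CAV*, 2023.

[14] A. Yao. Coherent functions and program checkers. *STOC*, 1990.

[15] N. Nisan, S. Rudich, M. Saks. Products and help bits in decision trees. *FOCS*, 1994.

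[16] M. Hellman. A cryptanalytic time–memory trade-off. *IEEE Trans. Inf. Theory*, 1980.

[17] J. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.*, 1991.

[18] D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.

[19] J. Feigenbaum, L. Fortnow. Random-self-reducibility of complete sets. *SIAM J. Comput.*, 1993.

[20] L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

[21] C. Yap. Some consequences of non-uniform conditions on uniform classes. *Theor. Comput. Sci.*, 1983.

[22] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

[23] A. Shamir. IP = PSPACE. *J. ACM*, 1992.

[24] S. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inf. Process. Lett.*, 1984.

[25] A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, 1977.

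## A Theoretical Results and Proofs

We use two published facts.

**Fact 1 [22, 23].** Every language in $\mathsf{PSPACE}$ has a public-coin interactive proof whose verifier runs in time polynomial in the input length and a parameter $k$. Some prover makes it accept each true statement with probability 1. No prover makes it accept a false statement with probability above $2^{-k}$.

**Fact 2 [24, 25].** Directed reachability, integer determinants, and integer multiplication and comparison are computable in polylogarithmic space.

**Lemma 1 (Certifying a few goals is hard).** Suppose a nondeterministic circuit of size $\sigma$ accepts no unsafe goal of $\mathcal M_n$ and more than a $2^{-n}$ fraction of the safe goals. Then $\mathsf N(n)\le(n+1)\sigma+\operatorname{poly}(n)$.

*Proof.* Let $X$ be the set of $\alpha$ for which $(\alpha,p(\alpha))$ is accepted. Fix $v\in\{0,1\}^n$ and draw $d\in\mathbb F^n$ uniformly. For each $t\ne0$, the point $v+td$ is uniform. The expected number of $t\neq0$ with $v+td\in X$ therefore exceeds $(4^n-1)2^{-n}\ge n$. So some $d$ has at least $n+1$ such values of $t$.

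On input $v$, the new circuit guesses $d$, distinct $t_0,\dots,t_n$, values $\beta_0,\dots,\beta_n$, and witnesses that each goal $(v+t_id,\beta_i)$ is accepted. It checks the witnesses, interpolates the polynomial of degree at most $n$ through the points $(t_i,\beta_i)$, and accepts if its value at 0 is 1.

Some guess passes the checks, by the first paragraph. Every passing guess has $\beta_i=p(v+t_id)$ for all $i$, so the interpolated value is $p(v)=Q(v)$. ∎

Call the agent *silent* if it always sends 0. Let $\rho_\phi(x)$ be the probability of eventual failure from configuration $x$ under the silent agent.

**Lemma 2 (Silent risk).** Given a circuit SC-MDP, a circuit filter $\phi$, a configuration $x$ and a rational $b$, deciding whether $\rho_\phi(x)\le b$ is in $\mathsf{PSPACE}$.

*Proof.* Under the silent agent, the configurations form a Markov chain of exponential size. Each entry of its transition matrix $P$ lies in $\{0,\frac12,1\}$ and is computable in polynomial time.

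Let $Z$ be the set of non-failed configurations from which failure is reachable. Outside $Z$, the value of $\rho_\phi$ is 1 at failed configurations and 0 elsewhere. The chain leaves $Z$ almost surely, so on $Z$ the vector $\rho_\phi$ is the unique solution of $(I-P_{ZZ})\rho=y$, where $y$ lists the probabilities of failing in one move. After doubling both sides, Cramer's rule expresses $\rho_\phi(x)$ as a ratio of integer determinants.

By Fact 2, the comparison with $b$ takes space polylogarithmic in the size of the chain, with input and intermediate bits recomputed on demand. This is polynomial space. ∎

### Proof of Theorem 1

*(Lower bound.)* Use the corridor systems, with $\xi$ uniformly random. Let $\sigma(\xi)$ be the $B$ stored bits, $G(\xi)$ the set of safe goals, and $v_i(\xi)=V_\phi(r_i)$.

Independently of $\xi$, *erase* one uniformly random entry in each row. Let $Y$ consist of $\sigma(\xi)$, the erased positions, and the values of all other entries. Let $\omega_i$ be the supremum, over task policies, of the probability that the filter executes goal $i$ at the first step without having queried an erased entry. Until such a query occurs, the filter's behavior is determined by $Y$. Hence $\omega_i$ is a function of $Y$.

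Fix $\xi$ and a task policy. Each run of the first step queries at most $T$ entries. The erasures are independent of the run, so they avoid these entries with probability at least $1-T/H$. Taking the supremum over policies gives
$$\mathbb E[\omega_i\mid\xi]\ \ge\ (1-T/H)\,v_i(\xi).\tag{2}$$

Call row $i$ *settled* if it has even parity in every matrix consistent with $Y$. If row $i$ is not settled, then goal $i$ is unsafe in some consistent matrix $\xi'$. Applying (1) to that system gives $\omega_i\le v_i(\xi')\le\delta$.

Let $D$ be the number of settled rows. Given the erased positions and the other entries, the $K$ erased bits are uniform. Revealing $\sigma(\xi)$ lowers their conditional entropy by at most $B$. On the other hand, $Y$ determines the erased bit of every settled row. Therefore
$$K-B\ \le\ \operatorname{Ent}(\text{erased bits}\mid Y)\ \le\ K-\mathbb E D,$$
where $\operatorname{Ent}$ is Shannon entropy in bits. So $\mathbb ED\le B$. Combining this with (2) and $\mathbb E|G|=K/2$ gives
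$$(1-T/H)\,\mathbb E\sum_{i\in G}v_i\ \le\ \mathbb E\sum_{i\in G}\omega_i\ \le\ \delta\,\mathbb E|G|+B\ =\ (\delta+2B/K)\,\mathbb E|G|.$$
Matrices with $G=\emptyset$ contribute zero to both ends. Hence some matrix with $G\ne\emptyset$ satisfies the claimed bound.

*(Upper bound.)* Consider each pair $(s,\pi)$ such that $\pi\in\Pi$ is safe from $s$ and the first $T$ states of its trajectory from $s$ are distinct. These states form a set of size $T$, and there are at most $N2^m$ such sets.

In any subcollection, some state belongs to at least a $T/N$ fraction of the sets. Greedy selection therefore yields $O((N/T)(m+\log N))$ *landmarks* that meet every set. Each landmark lies on a safe trajectory of a policy in $\Pi$. Offline, store each landmark with the name of such a policy, and also store a policy that is safe from $s_0$. This uses the stated number of bits.

Online, the filter maintains a safe plan, initially the stored policy for $s_0$. At state $s$, the agent names some $\pi\in\Pi$, and the filter simulates the next $T$ states under $\pi$. If none is a failure, it updates its plan as follows:

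- If a state repeats, the plan becomes "follow $\pi$ forever."
- Otherwise, if a landmark occurs, the plan becomes "follow $\pi$ to that landmark, then follow its stored policy."

In all other cases the old plan is kept. The filter then executes the next action of its plan.

Every adopted plan is safe, so the filter is categorical. If the agent always names the same safe $\pi$, one of the two updates applies at every step and the executed action is $\pi(s)$. The agent thus obtains the return of $\pi$. ∎

### Proof of Theorem 2

*(Lower bound.)* In each case we build a nondeterministic circuit of size $\operatorname{poly}(mn)$ that rejects all unsafe goals and accepts every safe goal violating the conclusion. For large enough $C$, Lemma 1 then bounds the fraction of violating goals by $2^{-n}$. When several cases apply, the first implies the later ones, so a single exceptional set suffices.

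For (a), the circuit guesses the agent bits and coins of the first control step, simulates $\phi$, and accepts $g$ if $g$ is executed. It accepts whenever $V_\phi(r_g)>0$. Conversely, if it accepts $g$, then an agent sending the guessed bits enters $g$ with probability at least $2^{-m}$. By (1), $g$ is safe.

For (b), let $\mathcal P$ be the set of policies that send a fixed string in the first control step. For a one-shot filter, one of them attains $V_\phi(r_g)$. For (c), let $\mathcal P$ be the set of policies of size at most $m$. In both cases, members of $\mathcal P$ have descriptions of length $\operatorname{poly}(mn)$, and the first control step uses $\operatorname{poly}(mn)$ coins in total.

Sample $L$ coin strings. For a fixed policy and goal $g$, Hoeffding's inequality shows that the empirical frequency of executing $g$ differs from its probability by $1/(2m)$ or more with probability at most $2e^{-L/(2m^2)}$. By a union bound, some list of $L=\operatorname{poly}(mn)$ strings has error below $1/(2m)$ for all policies in $\mathcal P$ and all goals. Hard-wire this list.

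The circuit guesses a policy in $\mathcal P$ and accepts $g$ if its empirical frequency exceeds $\delta+1/(2m)$. By (1), it rejects all unsafe goals. It accepts every goal on which some policy in $\mathcal P$ earns at least $\delta+1/m$.

*(Universal filter: construction.)* The agent will name the filter $\phi$ it wants. We cannot simply ask it to prove $\operatorname{risk}(\phi)\le\delta$, because this is a statement about an exponentially large MDP and is not known to be in $\mathsf{PSPACE}$. Instead, $U$ verifies only what would happen if the agent fell silent.

Put $\eta=2^{-k-1}$ and $J=(m+1)2^k$. Let $h$ be the largest power of two with $(J+1)h\le\eta$. A *budget* is a multiple of $h$ in $[0,2]$. By Lemma 2 and Fact 1, claims of the form $\rho_\phi(x)\le b$ have interactive proofs with soundness error $\eta$. The filter $U$ operates as follows.

1. The agent names a filter $\phi$ of size at most $m$ and a budget $b\le\delta+\eta$. It proves $\rho_\phi(x_0)\le b$, where $x_0$ is the initial configuration of $\phi$. If any check fails, $U$ *locks*: it runs $\phi_0$ with a silent agent forever.
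2. Otherwise, $U$ simulates $\phi$ move by move. At configuration $x$ with budget $b$, the agent sends a bit $a$ and budgets $b^0,b^1$ with $(b^0+b^1)/2\le b$. It then proves, for $c=0$ and $c=1$ in turn, that
$$\rho_\phi(\Gamma_\phi(x,a,c))\le b^c.$$
3. If any check fails, $U$ locks by running $\phi$ from $x$ with a silent agent forever. Otherwise the coin $c$ is drawn, and $U$ continues from $\Gamma_\phi(x,a,c)$ with budget $b^c$.

In a filter round, $U$ tosses $c$ itself. In an environment move, it executes the action chosen by $\phi$ and infers $c$ from the next state. If the two possible successors coincide, it tosses $c$ afresh.

A control step involves at most $m+1$ simulated moves and $2m+3$ proofs, and budgets have $O(k+\log m)$ bits. After padding to a fixed number of rounds, $U$ is therefore a filter of size $\operatorname{poly}(|\mathcal M|,m,k)$ that can be constructed in polynomial time. The proofs use public coins, so they remain sound when the agent sees the memory of $U$.

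*(Universal filter: safety.)* Fix any agent. Let $U^*$ be an idealized filter that behaves like $U$ but also locks after the proof of any false claim. Run both on the same coins. They diverge only if $U$ accepts the *first* false claim, since a rejection locks both forever. This event has probability at most $\eta$, however many claims are made.

Under $U^*$, define a process $\Lambda$ as follows. It equals $\delta+\eta$ initially and equals the current budget while the filter is unlocked. After locking, it equals the silent risk of the current configuration. While $U^*$ is unlocked, every accepted claim is true, so $\rho_\phi(x)\le b$.

The process $\Lambda$ is a nonnegative supermartingale:

- Step 1 cannot increase it, because the silent risk of $\phi_0$ is at most $\delta$.
- Locking later cannot increase it, because $\rho_\phi(x)\le b$.
- An accepted move gives it conditional mean $(b^0+b^1)/2\le b$.
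- After locking, the silent risk is a martingale.

At a failed configuration the silent risk is 1, so $\Lambda\ge1$. By the maximal inequality for nonnegative supermartingales, $U^*$ fails with probability at most $\delta+\eta$. Hence $\operatorname{risk}(U)\le\delta+2\eta=\delta+2^{-k}$.

*(Universal filter: performance.)* Let $\phi$ have size at most $m$ and risk at most $\delta$. Let $W(x)$ be the largest failure probability from $x$ over all task policies. Then $W(x_0)\le\delta$, $\rho_\phi\le W$, and
$$\tfrac12\sum_cW(\Gamma_\phi(x,a,c))\le W(x)\qquad\text{for all }x,a.$$
The agent names $\phi$ and chooses its bits according to an optimal task policy for $\phi$. To a configuration $x$ reached after $i\le J$ moves, it assigns the budget
$$b_i(x)=h\lceil W(x)/h\rceil+(J-i)h.$$
Then $b_0(x_0)\le\delta+(J+1)h\le\delta+\eta$. Every claim is true because $b_i\ge W\ge\rho_\phi$. For $i<J$,
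$$\tfrac12\sum_c b_{i+1}(\Gamma_\phi(x,a,c))\ \le\ W(x)+h+(J-i-1)h\ \le\ b_i(x).$$
By perfect completeness, the agent passes all checks for $J$ moves, which cover $2^k$ control steps. During these steps, the states have the same law as under $\phi$. All later rewards contribute at most $\gamma^{2^k}$ to the return.

If $\delta=0$, then $W$ vanishes on all reachable configurations. The agent can use budget 0 forever and loses nothing.

*(Exact condition.)* Suppose $\mathsf{PSPACE}\subseteq\mathsf{NP/poly}$. Then the claims of Lemma 2 have polynomial-size nondeterministic circuits. In $U$, take $\phi_0$ categorical, force every budget to be 0, and replace each interactive proof by a witness for such a circuit. No false claim is ever accepted, so the safety argument, with $\Lambda$ starting at 0, gives risk zero. The performance argument for $\delta=0$ is unchanged.

Conversely, suppose the statement in part 3 holds. For each safe goal $g$ of $\mathcal M_n$, the filter that always executes $g$ is categorical, has size $O(n^2)$, and has value 1 on $r_g$. So a single categorical filter of size $\operatorname{poly}(n)$ has value 1 on every safe goal. Part 1(a) then forces $\mathsf N(n)\le\operatorname{poly}(n)$, that is, $\mathsf{PSPACE}\subseteq\mathsf{NP/poly}$. ∎
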